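\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Georgiou-Smith example with distributed lags: Sharp growth
limits for global boundedness and attractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar superlinear plant with unknown control direction is measured,
without noise, through a finite or infinite cascade of first-order lags
with summable time constants. The lags are known up to a common factor
$\epsilon\in[0,\bar\epsilon]$, and a growth bound for the plant is known
up to a linear term. We show that a single causal, locally bounded
controller can achieve global boundedness and attractivity if and only if
an explicit integral diverges. The integral combines the step response of
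the sensor with the escape time of the plant. For a sensor governed by the
heat equation and growth $a|x|\log^2|x|$, the condition is
$a\bar\epsilon\le4$. For fully actuated plants of dimension at least two,
with the same sensor and growth, the constant drops: regulation is
possible if $a\bar\epsilon<2$ and impossible if $a\bar\epsilon>2$.
\end{abstract}

\section{Introduction}

Controllers that do not need the sign of the input gain go back to
Nussbaum \cite{N}. Georgiou and Smith \cite{GS} exposed their sensitivity
to unmodelled dynamics by means of the system
\begin{equation}\label{GS}
 \dot x=f(x)+bu,\qquad \epsilon\dot y=x-y
\end{equation}
with $f=0$. The nonlinear PI law of Ortega, Astolfi and Barabanov
\cite{OAB} is $u=\kappa(z)y$ with $z=y^2/2+\lambda\int_0^ty^2$. Psillakis
\cite{P1} proved that it regulates \eqref{GS} for sector-bounded $f$ when
$\kappa$ is a Nussbaum function, under restrictions on $\epsilon$ and on
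the sector width. An actuator lag was treated in \cite{P2}.

These results allow one lag and linear growth. They leave open how much
nonlinearity \emph{any} controller can handle behind a given parasitic
element, particularly a distributed one. We study this question for
\begin{equation}\label{plant}
 \dot x=f(t,x)+bu,\qquad |f(t,x)|\le\big(\theta+\alpha(|x|)\big)|x|,
\end{equation}
where $x,u\in\mathbb R^n$. Each component of $x$ is measured through the
transfer function $H(\epsilon s)$, where
\begin{equation}\label{H}
 H(s)=\prod_{j\ge1}\frac1{1+\tau_js},\qquad
 \tau_1\ge\tau_2\ge\dots\ge0,\qquad 0<\sum_j\tau_j<\infty .
\end{equation}
The function $\alpha$, the profile $(\tau_j)$ and a bound
$\bar\epsilon>0$ are known. The function $f$ and the scalars
$\theta\ge0$, $b\ne0$, $\epsilon\in[0,\bar\epsilon]$ are unknown. A single
lag gives \eqref{GS}. The profile $\tau_j=4/(\pi^2(2j-1)^2)$ gives
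$H(s)=1/\cosh\sqrt s$, which is a sensor behind a conducting layer:
\begin{equation}\label{heat}
 \epsilon w_t=w_{\eta\eta},\quad w_\eta(0,t)=0,\quad w(1,t)=x(t),\quad
 y(t)=w(0,t).
\end{equation}

For finite-dimensional systems, Mazenc, Praly and Dayawansa \cite{MPD}
identified a basic obstruction: the state can escape while the output
stays bounded. Positive results are available under polynomial growth
restrictions \cite{APA} and under state norm detectability \cite{PA}. For
diffusive sensors, the closest results we know concern linear plants
\cite{K} and observers for globally Lipschitz plants \cite{AA}, with a
known diffusion model. The growth $|x|\log^2|x|$ also appears in a
different problem, the control of blow-up in semilinear heat equations
\cite{FZ}.

Section~\ref{scalar} gives a necessary and sufficient condition for $n=1$
and every sensor \eqref{H}. Section~\ref{vector} finds the critical
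constant for $n\ge2$ and the sensor \eqref{heat}. Section~\ref{examples}
evaluates the scalar condition in two cases.

Our controller is a switching law supervised by a PI square error. It
borrows the search through a list of controllers from \cite{M,FB}, the
saturation of fast estimates from \cite{EK}, and the inversion of
\eqref{H} by partial products from \cite{HW}. The negative results use the
mechanism of \cite{MPD}. The new ingredients are sharp bounds on the state
in terms of the PI error, and a search for $\epsilon$ during which the
state grows by a fixed amount, however many values are tried.

\subsection{The sensor and its approximate inverses}

We assume that $\alpha:[0,\infty)\to(0,\infty)$ is nondecreasing and
locally Lipschitz, and that $f$ is measurable in $t$ and locally Lipschitz
in $x$, uniformly in $t$.

The step response $S$ of $H$ is the distribution function of a sum of
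independent exponential variables with means $\tau_j$. Hence $S(t)>0$ for
$t>0$, and $S$ has a density $h(t)\le Ce^{-t/(2\tau_1)}$. The measurement
is
\begin{equation}\label{y}
 y(t)=\int_0^\infty x(t-\epsilon s)\,dS(s).
\end{equation}
The initial data are $x(0)$ and an arbitrary bounded measurable history of
$x$ on $(-\infty,0)$; see also Remark~\ref{initial}.

\begin{definition}
A controller is a causal map from continuous signals $y$ on $t\ge0$ to
measurable signals $u$. It is \emph{admissible} if there are
$\delta_0,U_0>0$ such that $u$ is defined and $|u|\le U_0$ on $[0,t]$
whenever $t\le\delta_0$ and $|y|\le\delta_0$ on $[0,t]$. It is
\emph{locally bounded} if such a $U_0$ exists for every $\delta_0$. It
\emph{regulates} a system if, for all initial data, $x,y,u$ exist on
$[0,\infty)$, are bounded and tend to zero.
\end{definition}

Every locally Lipschitz finite-dimensional output feedback, started from
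any fixed state, is admissible. So is the nonlinear PI law.

Fix a smooth probability density $\chi$ that is supported in $[0,1]$ and
positive on $(0,1)$. Let $\chi_\delta(s)=\chi(s/\delta)/\delta$ and
$D=d/dt$. For a pair $(N,\delta)$ and a trial value $\sigma\ge0$ of
$\epsilon$, define an estimate and a monitor by
\begin{align*}
 E_\sigma y&=\prod_{j\le N}(1+\sigma\tau_jD)(\chi_\delta*y),\\
 M_\sigma y(t)&=\max_{0\le c_j\le\sigma\tau_j}
 \Big|\prod_{j\le N}(1+c_jD)(\chi_\delta*y)(t)\Big| .
\end{align*}
The derivatives fall on $\chi_\delta$, so both use only finitely many
weighted integrals of $y$ over $[t-\delta,t]$. We call
$m=\delta+\bar\epsilon\sum_{j>N}\tau_j$ the \emph{resolution} of the pair.
It can be made arbitrarily small.

If $0\le c\le c'$, then $(1+cs)/(1+c's)$ is a convex combination of $1$
and $1/(1+c's)$. It is therefore the transform of a probability measure on
$[0,\infty)$. This and the definitions give the following properties.
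\begin{description}
\item[(P1)] $E_\epsilon y=\chi_\delta*\mu_N*x$, where the probability
measure $\mu_N$ represents the lags with $j>N$. The mean of
$\chi_\delta*\mu_N$ is at most $m$.
\item[(P2)] If $\sigma\le\epsilon$, then
$M_\sigma y(t)\le\sup_{s\le t}|x(s)|$.
\item[(P3)] If $\sigma\ge\epsilon$, then
$M_\sigma y(t)\ge|E_\epsilon y(t)|$.
\item[(P4)] The output of $H(\bar\epsilon s)$ is an average of present and
past values of the output of $H(\epsilon s)$.
\end{description}

\section{Extended Georgiou-Smith system with superlinear growth}
\label{scalar}

Let
\[
 T(\xi)=\int_\xi^\infty\frac{ds}{s\,\alpha(s)}\in(0,\infty]
\]
be the escape time of $\dot x=\alpha(x)x$ from the level $\xi$, and set
$S(\infty)=1$.

\begin{theorem}\label{main}
Consider \eqref{plant}, \eqref{H}, \eqref{y} with $n=1$, and the condition
\begin{equation}\label{test}
 \int_1^\infty S\big(T(\xi)/\bar\epsilon\big)\,d\xi=\infty .
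\end{equation}
\begin{description}
\item[(i)] If \eqref{test} holds, one locally bounded controller regulates
the system for all $\theta\ge0$, all $f$ as in \eqref{plant}, all $b\neq0$
and all $\epsilon\in[0,\bar\epsilon]$. It switches finitely often along
each solution.
\item[(ii)] If \eqref{test} fails, take $f=\alpha(|x|)x$,
$\epsilon=\bar\epsilon$, any $b\ne0$ and zero history. Under every
admissible controller, $x$ escapes in finite time when $x(0)$ is
sufficiently large.
\end{description}
\end{theorem}

Two lemmas are needed. The first bounds the state by measured quantities,
whatever control is applied.

\begin{lemma}\label{bound}
Let $n=1$ and let \eqref{test} hold. For each $R\ge1$ there is $B(R)\ge R$
with the following property. If $\theta,|b|\le R$,
$\epsilon\le\bar\epsilon$, and a solution on $[0,t]$ satisfies
\begin{equation}\label{data}
 \sup_{s\le0}|x(s)|\le R,\qquad \sup_{0\le s\le t}|y(s)|\le R,\qquad
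 \int_0^t|u|^2\le R,
\end{equation}
then $|x(t)|\le B(R)$.
\end{lemma}

\begin{proof}
We have $|y|\le R$ on $(-\infty,t]$, so by (P4) we may take
$\epsilon=\bar\epsilon$. Constants below depend only on $R$ and the known
data. Put $d=1/(8(R+\alpha(R)))$. Over a time $4d$ the input moves $x$ by
at most $R\sqrt{4dR}\le R$. While $|x|\le R$, the drift moves it by at
most $R/2$. Thus $x$ cannot cross $[-R,R]$ in that time, and
\begin{equation}\label{sign}
 \text{on each interval of length }4d,\text{ either }x\ge-R
 \text{ or }x\le R\text{ throughout.}
\end{equation}

We first bound the finite number $Q=\sup_{s\le t-d}\int_{s-d}^s|x|$. Let
$v=\chi_{3d}*x$ and $c_0=\min_{[d/2,2d]}\chi_{3d}>0$. By Markov's
inequality we can fix $N$ so that
\[
 \mu_N[0,d/2]\ge1/2,\qquad
 3\|\chi_{3d}\|_\infty\,\mu_N(d,\infty)\le c_0/4 .
\]
By (P1), $|\mu_N*v|\le C$ on $(-\infty,t]$. Let $s\le t-d$. By
\eqref{sign} and symmetry, assume $x\ge-R$ on $[s-3d,s+d]$. Then
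\[
 v(s+d-s')\ge
 \begin{cases}
 -R+c_0\int_{s-d}^s(x+R),&0\le s'\le d/2,\\
 -R,&d/2<s'\le d,\\
 -3\|\chi_{3d}\|_\infty Q,&s'>d.
 \end{cases}
\]
Integrating against $\mu_N$ and using $x+R\ge|x|-R$, we obtain
\[
 C\ge-R+\frac{c_0}2\Big(\int_{s-d}^s|x|-Rd\Big)-\frac{c_0}4Q .
\]
The supremum over $s$ gives $Q\le C$.

Suppose now that $x(t)=\Xi>4R$; the negative case is symmetric. By
\eqref{sign}, $x+R\ge0$ on $[t-d,t]$. Since $h$ decays exponentially, the
times before $t-d$ contribute at most $CQ$ to $|y(t)|$. Therefore
\begin{equation}\label{recent}
 \int_0^d\big(x(t-s)+R\big)\,dS(s/\bar\epsilon)\le C .
\end{equation}
For $s\le d$ set $W(s)=e^{\theta s}\big(x(t-s)+\int_{t-s}^t|bu|\big)$.
As long as $x(t-s)>R$, we have $t-s>0$ and
\[
 W'\ge-\alpha(W)W,\qquad W\le2\big(x(t-s)+R\big).
\]
Let $4R<\xi<\Xi$ and $T(\xi,\Xi)=\int_\xi^\Xi ds/(s\alpha(s))$. By
comparison and continuity, $W(s)\ge\xi$ and $x(t-s)+R\ge\xi/2$ for all
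$s\le\min\{d,T(\xi,\Xi)\}$. Integrating over levels in \eqref{recent}
gives
\[
 \frac12\int_{4R}^\Xi
 S\big(\min\{d,T(\xi,\Xi)\}/\bar\epsilon\big)\,d\xi\le C .
\]
Either $T\equiv\infty$, or $T(\xi)\le d$ for large $\xi$. In both cases
the left side tends to infinity with $\Xi$, by monotone convergence and
\eqref{test}. Hence $\Xi$ is bounded.
\end{proof}

The second lemma handles bounded initial data and unknown $\epsilon$. A
larger state calls for more trial values, and each wrong trial may enlarge
the state. To avoid this circle, we try the slowest sensors first and use
a much finer resolution in the monitor than in the feedback.

\begin{lemma}\label{stage}
Let $n\ge1$, $k,\rho\ge1$ and $\varsigma=\pm1$. There are numbers $U,J$
and a controller with $|u|\le U$ and finitely many switchings, with the
following property. If $\theta\le k$, $1/k\le\varsigma b\le k$,
$\epsilon\le\bar\epsilon$ and $\sup_{s\le0}|x(s)|\le\rho$, then the
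solution exists on $[0,\infty)$ and
\[
 \tfrac12|y(t)|^2+\int_0^t\big(|y|^2+|u|^2\big)\le J
 \qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Define
\begin{gather*}
 \rho'=\rho+3,\qquad A=k+\alpha(\rho'),\qquad g=2kA,\qquad U=g(\rho'+1),\\
 t_w=1/(A\rho'),\qquad \Omega=A\rho'+kU+2\rho'/t_w,\qquad K=2+2A+3kg .
\end{gather*}
We work on the maximal interval on which $|x|<\rho'$. The controller first
applies $u=0$ on $[0,t_w)$, so $|x|\le\rho+1$ up to time $t_w$. For
$t\ge t_w$ and all $s\ge0$ we have $|x(t)-x(t-s)|\le\Omega s$. By (P1),
every pair of resolution $m\le t_w$ then satisfies
\begin{equation}\label{point}
 |E_\epsilon y(t)-x(t)|\le\Omega m,\qquad t\ge t_w .
\end{equation}

\emph{Step 1: the feedback laws.} Choose a pair with resolution
\[
 m\le\min\{t_w,\ 1/(\Omega+\rho'),\ 1/(2K)\}.
\]
The kernel of $E_\sigma$ is continuous in $\sigma$ in the $\mathcal L_1$
norm. Hence there is a grid $\sigma_i=i\bar\epsilon/p$, $0\le i\le p$,
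such that the kernels of $E_{\sigma_i}$ and $E_\sigma$ differ by at most
$m$ for $\sigma\in[\sigma_i,\sigma_{i+1}]$. For $0\le i<p$, \emph{mode
$i$} is the law
\begin{equation}\label{mode}
 u=-\varsigma g\,\mathrm{sat}(E_{\sigma_i}y),
\end{equation}
where sat is the projection onto the ball of radius $\rho'+1$. This is a
Lipschitz functional of the past of $x$, so each mode has unique local
solutions.

Fix $i^*$ with $\epsilon\in[\sigma_{i^*},\sigma_{i^*+1}]$, and suppose
that mode $i^*$ is used from a time $t_0\ge t_w$. By \eqref{point}, the
error $\tilde x=E_{\sigma_{i^*}}y-x$ satisfies
$|\tilde x|\le(\Omega+\rho')m\le1$. The saturation is thus inactive. With
$\beta=|b|g\in[2A,kg]$ we get
\begin{equation}\label{decay}
 \dot x=f-\beta(x+\tilde x),\qquad
 \frac{d|x|}{dt}\le-\frac\beta2|x|+\beta|\tilde x| .
\end{equation}
In particular,
\begin{equation}\label{noover}
 |x(t)|\le\max\{2,|x(t_0)|\}.
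\end{equation}

Let $\|\cdot\|$ be the norm of $\mathcal L_2(t_0,t)$, and let $C$ denote
constants that depend only on $k$, $\rho$ and the known data. From
\eqref{decay}, $\|x\|\le2\|\tilde x\|+C$, and so
$\|x\|+\|\dot x\|\le K\|\tilde x\|+C$. For $s\ge0$,
\[
 \|x(\cdot-s)-x\|\le s\|\dot x\|+2\rho'\sqrt s,\qquad
 \|x(\cdot-s)\|\le\|x\|+\rho'\sqrt s .
\]
Averaging these inequalities gives
$\|E_\epsilon y-x\|\le m\|\dot x\|+C$, and $\|y(\cdot-s)\|\le\|x\|+C$ for
$0\le s\le\delta$. Consequently
\[
 \|\tilde x\|\le m\big(\|\dot x\|+\|x\|\big)+C\le\tfrac12\|\tilde x\|+C .
\]
This bounds $\|\tilde x\|$, $\|x\|$, $\|y\|$ and $\|u\|$. So there is
$J_0$, independent of the plant and of $t_0,t$, with
\begin{equation}\label{cost}
 \int_{t_0}^t\big(|y|^2+|u|^2\big)<J_0 .
\end{equation}

\emph{Step 2: the search.} With $p$ fixed, choose a second pair of
resolution at most $\min\{t_w,1/(2p\Omega)\}$. Denote its estimate and
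monitor by $E'$ and $M'$. Put $\ell_i=\rho+2-i/p$. At time $t_w$ the
controller enters mode $p-1$. It passes from mode $i\ge1$ to mode $i-1$,
possibly at once, when either
\begin{description}
\item[(a)] $M'_{\sigma_i}y\ge\ell_i$, or
\item[(b)] the integral of $|y|^2+|u|^2$ over the current mode reaches
$J_0$.
\end{description}
Mode $0$ is never left.

While a mode $i>i^*$ is active, we have $\sigma_i\ge\epsilon$. Then (P3)
and \eqref{point} give
\[
 |x|\le|E'_\epsilon y|+\frac1{2p}\le\ell_i+\frac1{2p}
 \le\ell_{i^*}-\frac1{2p}.
\]
So if mode $i^*$ is reached, $|x|\le\ell_{i^*}-1/(2p)$ on the whole past.
By \eqref{noover} this bound persists in mode $i^*$. Since
$\sigma_{i^*}\le\epsilon$, (P2) excludes (a), and \eqref{cost} excludes
(b). Thus mode $i^*$ is never left.

In all cases $|x|\le\rho+2<\rho'$, so the solution is global. Each mode
costs at most $J_0$, and we may take $J=(\frac12+t_w)\rho'^2+pJ_0$.
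\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Consider the PI square error
\begin{equation}\label{z}
 z(t)=\tfrac12|y(t)|^2+\int_0^t\big(|y|^2+|u|^2\big).
\end{equation}
Set $R_0=2$. For $k\ge1$, apply Lemma~\ref{stage} with $\rho=B(R_{k-1})$
and $\varsigma=(-1)^k$. Call the resulting controller $\mathcal C_k$ and
its constants $U_k,J_k$, and put
\[
 R_k=R_{k-1}+J_k+U_k^2+k .
\]
Let $t_0=0$, and let $t_k$ be the first time at which $z\ge R_k$. On
$[t_{k-1},t_k)$, called stage $k$, we apply $\mathcal C_k$ with its time
origin at $t_{k-1}$.

This controller is locally bounded. Indeed, let $|y|\le Y$ and
$k\ge2Y^2$. Stage $k$ starts with $z=R_{k-1}$, so
\[
 Y^2/2+(Y^2+U_k^2)(t_k-t_{k-1})\ge U_k^2+k,
\]
and hence $t_k-t_{k-1}\ge1$. The stage index at time $t$, and with it
$|u(t)|$, is therefore bounded in terms of $Y$ and $t$.

Fix a plant and initial data. Take $k$ with $(-1)^kb>0$, larger than
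$\theta$, $|b|$, $1/|b|$, $z(0)$ and $\sup_{s\le0}|x(s)|$. If stage $k$ is
reached, \eqref{data} holds up to $t_{k-1}$ with $R=R_{k-1}\ge k$.
Lemma~\ref{bound} gives $|x|\le B(R_{k-1})$ on $(-\infty,t_{k-1}]$.
Lemma~\ref{stage} then gives $z\le R_{k-1}+J_k<R_k$ during stage $k$, so
this stage never ends.

Hence there are finitely many switchings, and $z$ and $u$ are bounded. By
Lemma~\ref{bound}, $x$ is bounded, so the solution is global and $\dot x$
is bounded. The output is uniformly continuous and belongs to
$\mathcal L_2$, so $y\to0$ by Barbalat's lemma. Then $u\to0$ by
\eqref{mode}, and $E_\epsilon y\to0$ for every pair. By (P1),
$\limsup|x|\le m\sup|\dot x|$ for arbitrarily small $m$. Thus $x\to0$.

(ii) Now $T$ is finite, and $G(\xi)=S(T(\xi)/\bar\epsilon)$ is
nonincreasing and integrable. In particular $\xi G(\xi)\to0$. Put
$V=|b|U_0$ and $\xi_0=x(0)-V\delta_0$. For large $x(0)$ we have $\xi_0>0$,
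$x(0)\alpha(x(0))>V$ and
\begin{equation}\label{small}
 T(\xi_0)<\delta_0,\qquad x(0)G(\xi_0)+\int_{\xi_0}^\infty G<\delta_0 .
\end{equation}
Suppose that the solution exists on $[0,t]$, with $t\le\delta_0$ and
$|y|\le\delta_0$. Then $|bu|\le V$ and $x$ increases. The function
$W(s)=x(t-s)-Vs$ satisfies $W\ge\xi_0$ and $W'\le-\alpha(W)W$ on $[0,t]$,
so $T(W(s))\ge s$. It follows that $t\le T(\xi_0)$, and that
$x(t-s)>\xi+V\delta_0$ forces $s\le T(\xi)$ for $\xi\ge\xi_0$. Integrating
over levels in \eqref{y}, we get
\[
 0\le y(t)\le x(0)G(\xi_0)+\int_{\xi_0}^\infty G .
\]
By \eqref{small}, neither $t$ nor $|y|$ can reach $\delta_0$. The solution
therefore ends before time $\delta_0$ with bounded input, which means that
$x$ escapes.
\end{proof}

\begin{remark}
Part (ii) applies even to controllers designed with full knowledge of $f$,
$b$ and $\epsilon$. Ignorance of the control direction and of the time
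scale thus has no effect on the growth that can be tolerated.
\end{remark}

\begin{remark}\label{initial}
For finitely many lags, every sensor state comes from a bounded history.
For \eqref{heat}, part (i) also holds for every continuous initial
profile. Indeed, the heat equation can be steered to zero in any time
$t'>0$ by a bounded boundary input \cite{MRR}. By linearity, \eqref{y}
holds for $t\ge t'$ after a bounded modification of $x$ before $t'$. The
proof then applies with the origin in Lemma~\ref{bound} moved to a small
$t'$, and with $k$ so large that $R_{k-1}>\max_{[0,t']}z$.
\end{remark}

\section{Vector plants with a diffusive sensor}\label{vector}

Lemma~\ref{bound} relies on the fact that a large scalar state cannot
change sign quickly. A vector state can rotate, and this changes the
threshold.

\begin{theorem}\label{vec}
Let $n\ge2$, $H(s)=1/\cosh\sqrt s$ and $\alpha(\xi)=a\log^2(e+\xi)$ with
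$a>0$.
\begin{description}
\item[(i)] If $a\bar\epsilon<2$, the conclusion of
Theorem~\ref{main}(i) holds.
\item[(ii)] If $a\bar\epsilon>2$, then for every admissible controller and
every $b\ne0$ there are initial data and a time-varying $f$ satisfying
\eqref{plant} with $\theta=0$, for which the loop with
$\epsilon=\bar\epsilon$ escapes in finite time.
\end{description}
\end{theorem}

\begin{proof}
Rescale time so that $\bar\epsilon=1$. This replaces $a$ by
$a\bar\epsilon$.

(i) The proof of Theorem~\ref{main}(i) used $n=1$ only through
Lemma~\ref{bound}. It suffices to prove the conclusion of that lemma when
$a<2$. All constants below depend only on $a$ and $R$.

By (P4), take $\epsilon=1$. Replace the history by the constant $x(0)$,
which changes $y$ by at most $2R$. Put $X(s)=x(t-s)$ and $Y(s)=y(t-s)$ for
$s\ge0$. After a slight increase of $a$, still below $2$, we have
\begin{equation}\label{ineq}
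 |X'|\le a|X|\log_+^2|X|+q,\qquad \int_s^{s+1}q^2\le C,\qquad |Y|\le C
\end{equation}
for some function $q\ge0$. The function $X$ is bounded, and we need a
uniform bound for $X(0)$. By Fubini's theorem,
\begin{equation}\label{dual}
 \Big|\int_0^\infty X\,(h*\psi)\Big|=\Big|\int_0^\infty Y\psi\Big|
 \le C\|\psi\|_1,\qquad \psi\in\mathcal L_1(0,\infty).
\end{equation}
For $|\arg\zeta|<\pi/4$ we use the classical heat kernels
\[
 k_\zeta(s)=\frac{\zeta\,e^{-\zeta^2/(4s)}}{2\sqrt\pi\,s^{3/2}}\quad(s>0),
 \qquad \hat k_\zeta(\nu)=e^{-\zeta\sqrt{i\nu}},\qquad
 \|k_\zeta\|_1=\frac{|\zeta|}{\sqrt{\mathrm{Re}\,\zeta^2}},
\]
extended by zero to $s\le0$.

We also use an elementary estimate, in which $\|\cdot\|$ is the
$\mathcal L_2(\mathbb R)$ norm. Let $\phi\in H^1(\mathbb R)$, $c\ge0$ and
$0\le\omega_0<\omega_1$. Suppose that
$\|\phi'+c\phi\|\le\omega_0\|\phi\|+\Gamma$, and that
$|\hat\phi(\nu)|\le\Gamma$ whenever $|c+i\nu|\le\omega_1$. Then
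\begin{equation}\label{cheb}
 \|\phi\|\le\frac{1+\omega_1^{3/2}}{\omega_1-\omega_0}\,\Gamma,\qquad
 \sup|\phi|^2\le\|\phi\|\big(\omega_0\|\phi\|+\Gamma\big).
\end{equation}
Indeed, by Plancherel's theorem the frequencies with
$|c+i\nu|\le\omega_1$ contribute at most $\omega_1^{1/2}\Gamma$ to
$\|\phi\|$, and the others at most $\|\phi'+c\phi\|/\omega_1$. Moreover
$\sup|\phi|^2\le\|\phi\|\|\phi'\|$ and $\|\phi'\|\le\|\phi'+c\phi\|$.

Since $a<2$, we can fix $\gamma\in(0,1/4)$ with
\begin{equation}\label{gamma}
 a(1+\gamma)^2+144\gamma^2<2(1-4\gamma)^2 .
\end{equation}

\emph{Step 1: a rough bound.} Suppose that
$I=[s_0-d,s_0+d]\subset[0,\infty)$ and
\begin{equation}\label{window}
 |X(s_0)|=e^v,\qquad |X|\le e^{(1+\gamma)v}\text{ on }I,\qquad
 1\le1/d\le\gamma v .
\end{equation}
We claim that $v\le v_0$ for a constant $v_0$. Take the cutoff
\[
 \vartheta(s)=k_2(d+s-s_0)\,k_2(d-s+s_0),
\]
which is supported in $I$. The norm
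$\|\vartheta\|_*=\frac1{2\pi}\int e^{\sqrt{|\nu|/2}}|\hat\vartheta|\,d\nu$
is submultiplicative and invariant under translations and reflections.
Hence $\|\vartheta\|_*\le\|k_2\|_*^2<\infty$. Also
\[
 \prod_{j\le N}|1+i\tau_j\nu|\le|\cosh\sqrt{i\nu}|\le e^{\sqrt{|\nu|/2}} .
\]
For real $\omega$, dominated convergence on the Fourier side shows that
$\prod_{j\le N}(1+\tau_jD)(\vartheta e^{-i\omega s})$ converges uniformly
as $N\to\infty$. The limit $\psi$ is supported in $I$ and satisfies
$|\psi|\le Ce^{\sqrt{|\omega|/2}}$ and $h*\psi=\vartheta e^{-i\omega s}$.
By \eqref{dual}, $\phi=\vartheta X$ obeys
\[
 |\hat\phi(\omega)|\le Ce^{(1-4\gamma)v}\qquad\text{for }
 |\omega|\le\omega_1:=2(1-4\gamma)^2v^2 .
\]

If $\varrho$ is the distance from $s\in I$ to the ends of $I$, then
$|\vartheta'|\le4\vartheta/\varrho^2\le C\varrho^{-7/2}e^{-1/\varrho}$.
Separating the cases $\varrho\ge1/(6\gamma v)$ and
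$\varrho<1/(6\gamma v)$, we get
$|\vartheta'|\le144\gamma^2v^2\vartheta+Ce^{-5\gamma v}$. With
\eqref{ineq} and \eqref{window}, this yields
\[
 \|\phi'\|\le\big(a(1+\gamma)^2+144\gamma^2\big)v^2\|\phi\|
 +Ce^{(1-4\gamma)v}.
\]
Now \eqref{gamma} and \eqref{cheb} with $c=0$ give
$\sup|\phi|\le Cv^2e^{(1-4\gamma)v}$. On the other hand,
$|\phi(s_0)|\ge e^{v-2/d}/\pi\ge e^{(1-2\gamma)v}/\pi$. The claim follows.

Take any interval of length $2$ in $[0,\infty)$, and let $\Delta(s)\le1$
be the distance to its ends. Let $\Delta\log_+|X|$ attain its maximum $L$
over this interval at $s_0$. If $L\ge(1+\gamma)/\gamma^2$, then
\eqref{window} holds with $v=L/\Delta(s_0)$ and
$d=\gamma\Delta(s_0)/(1+\gamma)$, so $L\le v_0$. Thus, for a constant
$K_0$,
\begin{equation}\label{rough}
 \log_+|X(s)|\le K_0/\min\{s,1\},\qquad s>0 .
\end{equation}

\emph{Step 2: lowering the constant.} Suppose that, for some constants
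$\kappa>0$ and $p_1\ge1$,
\begin{equation}\label{kappa}
 \log_+|X(1/p)|\le\kappa p\qquad\text{for }p\ge p_1 .
\end{equation}
By \eqref{rough} this holds with $\kappa=K_0$. Put $c=\kappa/(1+\gamma)$
and $Z(p)=p^{-1/2}X(1/p)$.

Let $|c+i\nu|\le2c^2$, $\zeta=2\sqrt{c+i\nu}$ and
$\zeta_\pm=\mathrm{Re}\,\zeta\pm|\mathrm{Im}\,\zeta|>0$. Then
\[
 \zeta_-\zeta_+=4c,\qquad \zeta_-^2+\zeta_+^2=8|c+i\nu|\le16c^2 .
\]
Hence $\zeta_+<4c$ and $\zeta_->1$. So $\zeta-1$ stays in a compact subset
of the open sector $|\arg|<\pi/4$. Comparing transforms gives
$k_\zeta=\frac12h*(k_{\zeta-1}+k_{\zeta+1})$, and \eqref{dual} yields
\begin{equation}\label{laplace}
 \Big|\int_0^\infty Z(p)e^{-(c+i\nu)p}dp\Big|
 =\frac{2\sqrt\pi}{|\zeta|}\Big|\int_0^\infty Xk_\zeta\Big|\le C
 \qquad\text{if }|c+i\nu|\le2c^2 .
\end{equation}

By \eqref{gamma} we can increase $p_1$ until
$\omega_0:=a\kappa^2+1/(2p_1)<\omega_1:=2c^2$. Let $\vartheta_1$ be a
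smooth step, equal to $0$ for $p\le p_1$ and to $1$ for $p\ge p_1+1$. Set
$\phi=\vartheta_1Ze^{-cp}$, which lies in $H^1$ because $X$ is bounded.
From \eqref{ineq} and \eqref{kappa},
\[
 |Z'|\le\omega_0|Z|+p^{-5/2}q(1/p),\qquad p\ge p_1 .
\]
By \eqref{rough}, $|Z|\le Cp^{-1/2}$ on $(0,p_1+1]$. Therefore
$\|\phi'+c\phi\|\le\omega_0\|\phi\|+C$, and $\hat\phi(\nu)$ differs from
the first integral in \eqref{laplace} by at most $C$. Estimate
\eqref{cheb} gives $\sup|\phi|\le C$. So $|X(1/p)|\le C\sqrt p\,e^{cp}$
for $p\ge p_1+1$.

Thus \eqref{kappa} holds, for a larger $p_1$, with $\kappa$ multiplied by
$(1+\gamma/2)/(1+\gamma)$. After finitely many repetitions it holds with
$\kappa=1/4$.

\emph{Step 3: the endpoint.} Let $W(s)=e+|X(s)|+\int_0^sq$. By
\eqref{ineq}, $W'\ge-aW\log^2W$, so $(1/\log W)'\le2$. By Step 2 there is
a constant $s_1>0$ with $\log W(s_1)\le1/(3s_1)$. Then
$1/\log W(0)\ge s_1$, and $|x(t)|\le e^{1/s_1}$ as required.

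(ii) Identify a plane in $\mathbb R^n$ with $\mathbb C$. For $L\ge1$ and
$\gamma\in(0,1)$, let $\zeta=L+i(L+\gamma)$ and $c=(\zeta+1)^2/4$. The
numbers $\zeta^2$ and $(\zeta-1)^2$ have negative real part, while
$\mathrm{Re}\,c>0$. As $L\to\infty$, the ratio $|c|/(\mathrm{Re}\,c)^2$
tends to $2/(1-\gamma)^2$. Since $a>2$, we can choose $\gamma$ and $L$ to
make it smaller than $a$. For $s=t^*-t>0$ define
\[
 w(\eta,t)=s^{-1/2}\Big(e^{(\zeta+\eta)^2/(4s)}+e^{(\zeta-\eta)^2/(4s)}\Big).
\]
This function solves the heat equation, is even in $\eta$, and is bounded
on $[0,1]\times(-\infty,t]$ for each $t<t^*$. Hence $x=w(1,\cdot)$ and
$y=w(0,\cdot)$ satisfy \eqref{y}. As $t\uparrow t^*$,
\[
 y\to0,\qquad |x|\to\infty,\qquad
 \frac{|\dot x|}{\alpha(|x|)|x|}\to\frac{|c|}{a(\mathrm{Re}\,c)^2}<1 .
\]
For small $t^*>0$, the response $u$ of the controller to this $y$ is
bounded by $U_0$ on $[0,t^*)$, and the vector
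$e_0(t)=(\dot x-bu)/(\alpha(|x|)|x|)$ has norm at most $1$ there. Set
$f(t,\xi)=e_0(t)\alpha(|\xi|)|\xi|$ for $t<t^*$, and $f=0$ afterwards.
Then $x$ solves the closed loop and escapes at $t^*$.
\end{proof}

\section{Examples}\label{examples}

Let $n=1$, and suppose first that exactly $r$ lags are nonzero. Then
$S(t)\asymp t^r$ as $t\to0$, so \eqref{test} says that
$T\notin\mathcal L_r(1,\infty)$. We have $T(\xi)\ge(\log2)/\alpha(2\xi)$.
Minkowski's inequality, applied to
$T(\xi)=\int_1^\infty ds/(s\alpha(s\xi))$, gives
$\|T\|_r\le r\|1/\alpha\|_r$. Hence \eqref{test} is equivalent to
\[
 \int_1^\infty\frac{d\xi}{\alpha(\xi)^r}=\infty,
\]
whatever the value of $\bar\epsilon$. Growth $|x|^p$ with $p\ge1$ is
allowed exactly when $p\le1+1/r$, in agreement with the obstruction in
\cite{MPD}. For the system \eqref{GS}, growth $x^2\log|x|$ is allowed and
growth $x^2\log^2|x|$ is not.

Consider next the sensor \eqref{heat}. The method of images gives
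\[
 S(t)=2\sum_{j\ge0}(-1)^j\,\mathrm{erfc}\frac{2j+1}{2\sqrt t}
 \sim4\sqrt{t/\pi}\,e^{-1/(4t)},\qquad t\to0 .
\]
For $\alpha(\xi)=a\log^2(e+\xi)$ we have $1/T(\xi)=a\log\xi+o(1)$, so
\[
 S\big(T(\xi)/\bar\epsilon\big)\asymp
 \frac{\xi^{-a\bar\epsilon/4}}{\sqrt{\log\xi}} .
\]
By Theorem~\ref{main}, the scalar class can be regulated if and only if
\[
 a\bar\epsilon\le4 .
\]

The two cases show that a lumped model of a diffusive sensor can give the
wrong global answer. The plant $\dot x=x+x|x|+bu$ can be regulated through
a single lag of any size. No admissible controller regulates it through a
conducting layer, however thin.

\section{Conclusions}

For scalar plants measured through a summable cascade of lags, condition
\eqref{test} decides whether global boundedness and attractivity can be
achieved with unknown control direction and unknown time scale. For a
diffusive sensor, the critical value of $a\bar\epsilon$ is $4$ in
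dimension one and $2$ in every higher dimension. The case
$a\bar\epsilon=2$, $n\ge2$ is not decided here, nor is the case of lags
that vary independently of each other. The controller establishes
feasibility under exact measurements. Its gains are large, and no
tolerance to measurement noise is claimed.

\end{document}
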